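# On the Delay Cost of Piggybacking in Multicast Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts an ordered packet stream over independent erasure channels with immediate feedback. A primary user is served exactly as under ARQ, and a second, weaker user piggybacks on its retransmissions. We add $M$ still weaker users, each with success probability $p$, and require each of them to get the throughput it would get as the only piggybacker. How much later do packets then reach the second user? We show that the least possible mean excess delay is finite, and that it equals $2^{M+o(M)}$ slots for every $p\ge 1/2$. For $p<1/2$ it is still exponential in $M$, with an exponent between the binary entropy of $p$ and $1$. The lower bound holds for linear and nonlinear codes with zero-error decoding, at every packet size. The upper bound is attained by a linear scheme over any finite field.

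## I. Introduction

### A. Motivation

When a source repeats a packet for one user, another user who already has it can be sent an older packet in the same slot. Joshi, Kochman and Wornell [1] study this *piggybacking* for two users, where the primary user loses nothing and the secondary user takes what the retransmissions offer.

Suppose that a crowd of weaker users joins the same stream. They fall far behind the secondary user, so whatever is sent for them is harmless to it. The reverse is false. An old packet added for the secondary user spoils the slot for every crowd member who cannot cancel it. To protect the crowd, the source has to repair the secondary user's losses out of order.

We ask how much in-order delay this causes. Throughput does not register a bounded delay, however large. The smoothness exponent of [1] describes the tail of the delay of a fixed packet, not the long-run mean. We therefore compare each packet's delivery time with its delivery time in the absence of the crowd, under the same erasures.

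### B. Previous Work

The two-user scheme is analyzed in [1], [2]. For more users, [2] suggests bounding performance by merging the users of higher priority. Fu, Sadeghi and Médard [3] show that heterogeneous receivers can take delivery of one stream at different rates. Their analysis is exact for the two strongest receivers and approximate for the rest. Zarrabian et al. [4] give approximate rates and delays for a related scheme. These works evaluate particular codes. To our knowledge, the excess delay has been neither shown finite nor bounded below.

Broadcast erasure channels with feedback have been studied as block coding problems, with independent messages in [5], [6] and degraded message sets in [7]. We take from [5], [6] the idea of replacing a pending packet by a coded packet that more users have overheard.

The closest analogue of our lower bound is in coded caching. Shanmugam et al. [8] show that random placement with clique-cover delivery needs exponentially many pieces per file to obtain a large gain. The difficulty of matching random subsets of users is common to both problems. Our bound is not restricted to clique-cover codes, and subdividing packets does not avoid it.

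### C. Our Contributions

Theorem 1 determines the exponential order of the excess delay for an identically distributed crowd with $p\ge1/2$. The answer $2^{M+o(M)}$ does not depend on the channel parameters. For $p>1/2$ it is exponentially larger than the number of typical erasure patterns, because the dominant cost comes from rare packets that only half of the crowd overhears.

The converse rests on an inequality that bounds a user's out-of-order information by its excess delay. It also gives a power-law lower bound on delay when a large crowd gives up a little throughput. The scheme repairs hard-to-match losses early. It keeps losses that the whole crowd overheard as a reserve, so that no repair opportunity is left unused.

### D. Organization

Section II gives the model and the main theorem. Section III gives the lower bound and Section IV the scheme. Section V concludes. The longer proofs are in the Appendix.

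## II. Preliminaries

### A. Source and Channel Model

The packets $s_1,s_2,\dots$ are independent and uniform on a finite field, and are all available at the source. In slot $t$ the source sends one field symbol $y_t$. It is received by the primary user $U_1$ with probability $p_1$, by the secondary user $U_2$ with probability $p_2$, and by each member of a crowd $\mathcal C$ of $M$ users with probability $p$. Erasures are independent across users and slots, and
$$0<p<p_2<p_1<1 .$$
Let $R_t\subseteq\mathcal C$ be the set of crowd members that receive slot $t$, and let $P_i=\Pr(|R_t|=i)$.

The symbol $y_t$ may be any function of the packets, the past erasures and common randomness. The users know the erasure pattern and the common randomness. The in-order decoding time $D_{j,k}$ is the first slot at which, for the realized pattern and randomness, $s_{\le k}=(s_1,\dots,s_k)$ is a function of the symbols received by $U_j$.

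We write $\bar p=1-p$, and $h_2$ for the binary entropy in bits. Positive constants $C,c$ depend only on $(p_1,p_2,p)$ and may change from line to line.

### B. Notions of Packet Decoding

**Definition 1 (Transparent Scheme).** A scheme is *transparent* if $U_1$ always decodes $s_{\le k}$ at its $k$-th reception, as under ARQ.

**Definition 2 (Epochs, Gaps and Repeats).** *Epoch* $k$ consists of the slots after the $(k-1)$-th reception of $U_1$, up to and including the $k$-th. For $j\neq1$, an epoch is *heard* by $U_j$ if $U_j$ receives one of its slots, and is otherwise a *gap* of $U_j$. The slots of an epoch that follow the first reception of $U_j$ are its *advantage slots*. A reception in an advantage slot is a *repeat*.

Let $x_k$ be the symbol that $U_1$ receives in epoch $k$.

**Claim 1.** *Fix the erasure pattern and randomness of a transparent scheme. For every slot $t$ of epoch $k$, the tuple $(x_1,\dots,x_{k-1},y_t)$ is a bijective function of $s_{\le k}$. In particular, the $x_k$ are independent and uniform, and $y_t$ is uniform given $s_{\le k-1}$.*

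*Proof.* The source chooses $y_t$ before learning whether $U_1$ receives it. Hence $s_{\le k}$ is a function of this tuple. That function is a surjection between finite sets of equal size, so it is a bijection. ∎

### C. The Solo Scheme

With a single piggybacker $U_j$, the scheme of [1, Sec. IV-B] sends $s_k$ throughout epoch $k$. In advantage slots it adds the packet of the oldest open gap of $U_j$, if there is one. We call this the *solo scheme* and denote its decoding times by $D^*_{j,k}$.

Let $\mathrm{gap}_j(l,k)$ count the gaps among epochs $l+1,\dots,k$. Let $\mathrm{rep}_j(l,t)$ count the repeats after epoch $l$ and up to slot $t$. Then $D^*_{j,k}$ is the first $t$ by which epoch $k$ has been heard or has ended, and
$$\mathrm{rep}_j(l,t)\ge \mathrm{gap}_j(l,k)\quad\text{for all }0\le l\le k. \tag{1}$$
Indeed, (1) is necessary because a repeat fills only an earlier gap. If one of these gaps is still open, (1) fails when $l+1$ is the gap that began the current busy period.

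An epoch is a gap with probability $\beta_j=p_1\bar p_j/(1-\bar p_1\bar p_j)$. It contains $p_j/p_1$ receptions on average, so its mean number of repeats is $\sigma_j=\beta_j-(1-p_j/p_1)<\beta_j$. Thus only finitely many repeats find no open gap, and almost surely
$$\frac{k}{D^*_{j,k}}\longrightarrow \tau_j=\frac{p_1\sigma_j}{\beta_j}=\frac{p_j^2\,\bar p_1}{p_1\,\bar p_j}. \tag{2}$$
For crowd members we write $\beta_c,\sigma_c,\tau_c$. Note that $\tau_c<\tau_2<p_1$.

### D. Throughput and Delay Metrics

User $U_j$ has *throughput at least* $\tau$ if $\Pr(D_{j,\lfloor\tau' n\rfloor}\le n)\to1$ for all $0<\tau'<\tau$. Lemma 1 below shows that $D_{j,k}\ge D^*_{j,k}$ in every transparent scheme. So $\tau_c$ is the best throughput a crowd member can have.

**Definition 3 (Excess Delay).** The *excess delay* of a transparent scheme is
$$\Delta=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\big[D_{2,k}-D^*_{2,k}\big].$$
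Let $\Delta^*(M)$ be its infimum over transparent schemes that give every crowd member throughput $\tau_c$.

**Theorem 1 (Delay Cost of the Crowd).** *$\Delta^*(M)$ is finite for every $M$. For all large $M$,*
$$2^{\,h_2(\min\{p,1/2\})M-C\sqrt M\log^2M}\ \le\ \Delta^*(M)\ \le\ M^C\,2^M .$$
*In particular, $\Delta^*(M)=2^{M+o(M)}$ when $p\ge1/2$.*

The two bounds are Theorems 2 and 3. Finiteness for small $M$ follows by simulating extra crowd members with common randomness.

## III. A Lower Bound for All Transparent Schemes

### A. Delay Limits Out-of-order Information

Let $\mathsf H$ denote entropy over the packets only, with the erasure pattern and common randomness fixed. We measure it in packets. It is a random variable, since it depends on the pattern. Let $Y_j^t$ be the symbols received by $U_j$ up to slot $t$, and let $\mathcal H_j$ be the set of all epochs that it hears.

**Lemma 1 (Out-of-order Information).** *Consider a transparent scheme, a user $j\ne1$ and an index $k$.*

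*(a) $D_{j,k}\ge D^*_{j,k}$.*

*(b) For each $z>0$, with probability at least $1-e^{-z}$, all $t\ge D_{j,k}$ satisfy*
$$\mathsf H\big(Y_j^t\mid s_{\le k},\,x_{\mathcal H_j}\big)\le 1+\frac{2}{p_j}\big(t-D^*_{j,k}+z\big). \tag{3}$$

*Proof.* Put $\phi_u=\mathsf H(y_u\mid s_{\le k},Y_j^{u-1})$ if $u$ is an advantage slot of $U_j$, and $\phi_u=0$ otherwise. Then $\phi_u\in[0,1]$ is determined before the erasures of slot $u$. Let $\Phi_t=\sum_{u\le t}\phi_u$, and let $\Psi_t$ be the same sum restricted to slots that $U_j$ receives.

Let $F$ be the number of epochs after epoch $k$ that are heard by slot $t$. The chain rule and Claim 1 give $\mathsf H(Y_j^t\mid s_{\le k})=F+\Psi_t$.

Suppose $t\ge D_{j,k}$. By Claim 1, epoch $k$ has been heard or has ended. For $l\le k$,
$$k-l+F+\Psi_t=\mathsf H(Y_j^t\mid s_{\le l})\le k-l-\mathrm{gap}_j(l,k)+F+\mathrm{rep}_j(l,t),$$
since the right side counts the receptions after epoch $l$. Hence
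$$0\le\Psi_t\le \mathrm{rep}_j(l,t)-\mathrm{gap}_j(l,k). \tag{4}$$
This implies (1) and proves (a).

At slot $D^*_{j,k}$, some $l$ gives equality in (1). If this slot lies in epoch $k$, take $l=k$. Otherwise take an $l$ for which (1) failed one slot earlier. So (4) gives $\Psi_t\le t-D^*_{j,k}$.

Let $X$ consist of the symbols $x_l$ of the heard epochs that have ended by slot $t$. Every symbol of $(Y_j^t,X)$ is a first reception or was sent in an advantage slot. Applying the chain rule in time order gives $\mathsf H(Y_j^t,X\mid s_{\le k})\le F+\Phi_t$. Also $\mathsf H(X\mid s_{\le k})\ge F-1$. So the left side of (3) is at most $1+\Phi_t$.

Finally, $1-p_j(1-e^{-\phi})\le e^{-p_j\phi/2}$ for $\phi\in[0,1]$. Therefore $\exp(p_j\Phi_t/2-\Psi_t)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-z}$ we have $\Phi_t\le 2(\Psi_t+z)/p_j$ for all $t$. ∎

### B. The Exponential Bound

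**Theorem 2 (Converse).** *Let $M$ be large. If a transparent scheme gives every crowd member throughput at least $\tau_c-(p\bar p/3)^M$, then*
$$\Delta\ge 2^{\,h_2(\min\{p,1/2\})M-C\sqrt M\log^2M}.$$

The proof, given in the Appendix, uses Lemma 1 twice. Applied to the crowd, it shows that a slot can help with a gap of $U_2$ essentially only if every crowd member receiving the slot also heard that gap's epoch. For some gaps such slots are so rare that the gaps must be repaired very early or very late. Applied to $U_2$, the lemma shows that early repairs also cost delay.

**Corollary 1 (Throughput-Delay Trade-off).** *If a transparent scheme gives every crowd member throughput at least $\tau_c-\varepsilon$, then $\Delta\ge\min\{2^M,1/\varepsilon\}^{c}$, provided that this minimum exceeds $C$.*

*Proof.* Apply Theorem 2 to $\min\{M,\lfloor\log(1/\varepsilon)/\log(3/(p\bar p))\rfloor\}$ crowd members. Treat the erasures of the others as common randomness. ∎

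## IV. A Coding Scheme with Bounded Excess Delay

In this section, gaps and repeats are those of $U_2$ unless stated otherwise.

### A. Structure of the Code

The source sends $y_t=z_t+\omega_t$. The term $\omega_t$ serves the crowd. It is a fresh, uniformly random linear combination of $s_1,\dots,s_{\theta_t}$. For $i^2<t\le(i+1)^2$, we take $\theta_t$ to be the smaller of $\lfloor\tau_c(i^2-i^{7/4})\rfloor$ and the number of packets that both $U_1$ and $U_2$ have decoded from earlier $z$-terms. We put $\theta_1=0$. Both of these users can subtract $\omega_t$.

The term $z_t$ serves $U_1$ and $U_2$, and does not depend on the $\omega$-terms. A crowd member *holds* a linear combination if it lies in the span of the $z_t$ of the slots that member has received. The *audience* is the set of crowd members who have heard the current epoch so far. Let $v_k$ and $A_k$ be the last $z_t$ and the final audience of epoch $k$.

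**Definition 4 (Tokens).** Each open gap, say epoch $l$, has a *token* $(u,S)$. Here $U_2$ knows $u-v_l$, and every member of the *label* $S\subseteq\mathcal C$ holds $u$. The initial token is $(v_l,A_l)$.

Epoch $k$ starts with $z_t=s_k$. A slot received by $U_2$ but not by $U_1$ is a *request*. After a request that leaves audience $B$, the source *loads* a token $(u,S)$ with $S\supseteq B$ by setting $z_{t+1}=z_t+u$. Otherwise $z_t$ stays fixed within the epoch. A load has two possible outcomes.

- If $U_2$ receives another slot of the epoch, it learns $u$ and hence $v_l$. The gap is *filled*.
- If not, the token is *returned*. The source may keep it, or replace it by $(v_k,A_k)$.

By induction, every audience member holds $z_t$ before it is sent, so the replacement is a valid token. The scheme is transparent because each $z_t$ is $s_k$ plus older packets. For the same reason, $U_2$ decodes $s_{\le k}$ once each of the first $k$ epochs has been heard or filled.

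**Example 1.** Let $\mathcal C=\{3,4\}$.

| Slot | $z_t$ | Received by | Effect |
|---|---|---|---|
| 1 | $s_1$ | $U_1,U_3$ | gap with token $(s_1,\{3\})$ |
| 2 | $s_2$ | $U_2,U_3$ | token loaded |
| 3 | $s_2+s_1$ | $U_1,U_4$ | token replaced by $(s_1+s_2,\{3,4\})$ |
| 4 | $s_3$ | $U_2,U_3,U_4$ | token loaded |
| 5 | $s_3+s_2+s_1$ | $U_2$ | gap filled |

The original token could not have been loaded after slot 4, since $U_4$ does not hold $s_1$.

### B. Assigning Tokens to Classes

Consider the following three events in an epoch: slot $g$ is a request, the epoch is a gap of length $g$, and the epoch has length $g$ and would return a loaded token. Their probabilities are
$$q_g=p_2\bar p_1^{\,g},\qquad f_g=p_1\bar p_1^{\,g-1}\bar p_2^{\,g},\qquad r_g=p_1\bar p_1^{\,g-1}\bar p_2-f_g .$$
Put $\rho=\sigma_2/\beta_2$ and $\delta=1-p_2/p_1$. Then $q_g-r_g-f_g=-\delta p_1\bar p_1^{\,g-1}$ and $1-\rho=\delta/\beta_2$, so
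$$\sum_{i\le g}(q_i-r_i-\rho f_i)=\delta\,\bar p_1^{\,g}(1-\bar p_2^{\,g}). \tag{5}$$
Let $\mu_g$ be the law of $R_1\cup\dots\cup R_g$. Define the measures $\mathsf q=\sum q_g\mu_g$, $\mathsf f=\sum f_g\mu_g$ and $\mathsf r=\sum r_g\mu_g$ on subsets of $\mathcal C$. The total mass of $\mathsf q$ is $p_2\bar p_1/p_1<1$.

A gap with $A_l=\mathcal C$ is a *reserve gap*. Its token can be loaded at any request. If the source takes up one gap per repeat, the rate per epoch at which other tokens appear is at most
$$\mathsf a(S)=\mathsf r(S)+\rho\,\mathsf f(S)\,\mathbf 1\{S\ne\mathcal C\}.$$

**Lemma 2 (Classes).** *For large $M$ there are a threshold $i_0$ and a number $\gamma\in[M^{-C},1)$ with the following properties. Call $B\subseteq \mathcal C$ large if $|B|\ge i_0$ and small otherwise. Put $\lambda_B=\mathsf q(B)$ for large $B$, and $\lambda_B=\mathsf q(B)\Pr(|R_1|\ge i_0)$ for small $B$.*

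*(a) Each large label $S$ can be randomly assigned a large class $B\subseteq S$ so that the $\mathsf a$-mass assigned to any $B$ is at most $(1-\gamma)\lambda_B$. Every class used has $\lambda_B\ge\gamma2^{-M}$.*

*(b) Every small $B$ has $\rho\,\mathsf f(B)\le(1-\gamma)\lambda_B$ and $\lambda_B\ge e^{-CM}$.*

A non-reserve gap with a large label gets its class from (a). A gap with a small label has that label as its class. Unused large sets are ignored from now on.

### C. The Schedule

Number the gaps in order of creation, and let $N(k)$ count the repeats in the first $k$ epochs. Put $L_B=\lceil M^4/(\gamma^2\lambda_B)\rceil$. Let the *lead* $\ell_B$ be $\lceil2\sigma_2L_B\rceil$ for small classes and $0$ for large classes.

**Definition 5 (Proposed Schedule).** The source keeps one queue per class.

1. *Release.* An open non-reserve gap with number $i$ and class $B$ joins queue $B$ at the end of the first epoch $k$ at which it exists and $i\le N(k)+\ell_B$.
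2. *Load.* At a request with audience $B$, load a token from queue $B$. If that queue is empty, load the oldest open reserve gap. If there is none, load any open gap regardless of its label, and call this a *forced load*. If no gap is open, load nothing.
3. *Return.* If a token loaded from queue $B$ by the first choice is returned with a large final audience, replace it. Move it to the queue of a class drawn as in Lemma 2(a). Leave every other returned token unchanged.

A loaded token counts as a member of its queue until it is filled or moved. Forced loads can violate the labels, but we will see that only finitely many occur.

**Theorem 3 (Achievability).** *For large $M$, this scheme is transparent, gives every crowd member throughput $\tau_c$, and has $\Delta\le M^C2^M$.*

The factor $2^M$ arises in two ways. A token of a large class waits about $2^M$ slots for a matching request. Tokens of small classes can wait much longer, so they are released early. This keeps polynomially many early repairs per class outstanding, and their total sets back the reserve gaps.

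## V. Concluding Remarks

### A. Major Implications

A crowd of identically distributed weaker users can be served at its best throughput while the primary user is unaffected and the secondary user suffers only a bounded mean delay. That delay is exponential in the size of the crowd, and neither nonlinear coding nor longer packets remove it. A throughput analysis alone can therefore make piggybacking look much cheaper than it is.

### B. Future Perspectives

For $p<1/2$ we have only placed the exponent between $h_2(p)$ and $1$. Corollary 1 has no matching upper bound, and we do not know whether a small fixed loss of crowd throughput permits a delay that is polynomial in $M$. Our scheme bounds the excess delay of $U_2$ only. The delays that can be achieved simultaneously in a heterogeneous crowd remain to be determined.

## Appendix

### Proof of Theorem 2

Write $D_k=D_{2,k}$, $D_k^*=D^*_{2,k}$ and $\varepsilon=(p\bar p/3)^M$. Let $A_l$ be the set of crowd members who hear epoch $l$. We work with a horizon of $n$ slots. The notation $o(\cdot)$ refers to $n\to\infty$ followed by $M\to\infty$.

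**Step 1: what a slot can carry.** Let $k_c=\lfloor(\tau_c-2\varepsilon)n\rfloor$. Use the throughput assumption, (2), and Lemma 1 with $z=\varepsilon n$. With probability tending to one,
$$\mathsf H(Y_m^n\mid x_{\le k_c},x_{\mathcal H_m})\le C\varepsilon n\quad\text{for all }m\in\mathcal C. \tag{6}$$
Since the $x_l$ are independent, any function $Z$ of them and any index sets $S,T$ satisfy
$$\mathsf H(Z\mid x_{S\cap T})-\mathsf H(Z\mid x_S)=\mathsf I(Z;x_{S\setminus T}\mid x_{S\cap T})\le \mathsf I(Z;x_{S\setminus T}\mid x_T)\le\mathsf H(Z\mid x_T). \tag{7}$$

For $R\subseteq\mathcal C$, let $J(R)=\{l: l\le k_c\text{ or }A_l\supseteq R\}$. Let $Z_R$ be the symbols received by $U_2$ in slots $t\le n$ with $R_t=R$. Every $m\in R$ receives all of $Z_R$. So (6) and repeated use of (7) give $\mathsf H(Z_R\mid x_{J(R)})\le CM\varepsilon n$. This is trivial for $R=\emptyset$.

Put $\eta_t=\mathsf H(y_t\mid Y_2^{t-1},x_{J(R_t)})$ if $t\le n$ and $U_2$ receives slot $t$, and $\eta_t=0$ otherwise. Apply the chain rule to each $Z_R$ and sum over $R$. Under (6) this gives
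$$\sum_t\eta_t\le CM2^M\varepsilon n. \tag{8}$$

**Step 2: hard gaps.** Let $m_0=\lfloor M\min\{p,1/2\}\rfloor$ and $w=\lceil\sqrt M\ln M\rceil$. Call a gap $l$ of $U_2$ *hard* if it has one slot and $|A_l|=m_0$. Call slot $t$ *thin* if $|R_t|\le m_0-w$.

For $i\le m_0$ we have $P_{i-1}/P_i\le i/m_0$. So a slot is thin with probability at most
$$Me^{-w(w-1)/(2M)}P_{m_0}=o(P_{m_0}). \tag{9}$$
Let $\pi=p^{m_0}\bar p^{\,M-m_0}$ and $\Gamma=(M/p)^w$. For a fixed set $A$ of size $m_0$,
$$\Pr(t\text{ is not thin and }R_t\subseteq A)=\pi\sum_{v<w}\binom{m_0}{v}(\bar p/p)^v\le\pi\Gamma. \tag{10}$$
Set
$$W=\Big\lceil\frac1{M\pi\Gamma}\Big\rceil,\qquad W'=W+2\Big\lceil\frac{2W}{\bar p_1p_2^2}\Big\rceil .$$
The expected number of hard gaps in $W$ epochs is
$$\nu=Wp_1\bar p_2P_{m_0}\ \ge\ \frac{p_1\bar p_2}{M\Gamma}\binom M{m_0}\ \ge\ 2^{\,h_2(\min\{p,1/2\})M-C\sqrt M\log^2M}.$$
Note that $W\ge\nu$ and $W'\pi\Gamma=O(1/M)$. It suffices to prove $\Delta\ge c\nu$.

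**Step 3: typical windows.** Fix $\tau_c<a<a'<\tau_2$. For $an<k\le a'n$, let $\mathcal T_k=(D_k^*,D_k^*+W']$. Let $\mathcal G_k$ be the set of hard gaps $l\in(k,k+W]$ such that no non-thin slot $t\in\mathcal T_k$ has $R_t\subseteq A_l$.

Since $D_k^*$ is a stopping time, the erasures in $\mathcal T_k$ are independent of the past. Each of the following holds with probability $1-o(1)$, uniformly in $k$.

1. *Epoch $k+W$ ends before $D_k^*$, and $D^*_k+W'\le n$.* This follows from (2) and $a'<\tau_2<p_1$.
2. *$D^*_{k+W}+W\le D_k^*+W'$.* Given item 1, $W$ further repeats suffice to reach $D^*_{k+W}$. A pair of consecutive slots contains a repeat if $U_2$ receives both and $U_1$ misses the first. This happens independently for disjoint pairs, with probability $\bar p_1p_2^2$.
3. *$|\mathcal G_k|\ge3\nu/4$.* The number of hard gaps is binomial with mean $\nu$. On the event in item 1 their labels are determined by slot $D_k^*$, and by (10) the expected number excluded from $\mathcal G_k$ is $O(\nu/M)$.
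4. *$\mathcal T_k$ has at most $\nu/8$ thin slots.* This follows from (9) and Markov's inequality.
5. *Inequality (3) holds for $U_2$, this $k$, $z=M$ and all $t\ge D_k$.*

Call $k$ *good* if items 1–5 hold, epoch $k+1$ is a gap of $U_2$, and $\sum_{t\in\mathcal T_k}\eta_t\le\nu/8$.

The indices $k$ that are followed by a gap have distinct times $D_k^*$. Each slot therefore lies in at most $W'$ of their windows. By (8) and $P_{m_0}\ge(p\bar p)^M$, the number of them that violate the last condition is at most
$$\frac{8W'}{\nu}\,CM2^M\varepsilon n\le CM(2/3)^Mn=o(n).$$
So the expected number of good indices is at least $(\beta_2-o(1))(a'-a)n$.

**Step 4: each good index gives a late packet.** Let $k$ be good, and suppose that $D_{k+W}-D^*_{k+W}\le W$. By item 2 and Lemma 1(a), $(D_k,D_{k+W}]\subseteq\mathcal T_k$.

Let $\tilde x=(x_l)_{l\notin\mathcal G_k}$. Since $U_2$ knows $x_{\mathcal G_k}$ by slot $D_{k+W}$,
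$$|\mathcal G_k|\le\mathsf H(Y_2^{D_k}\mid\tilde x)+\sum_t\mathsf H(y_t\mid Y_2^{t-1},\tilde x),$$
where the sum is over the slots of $(D_k,D_{k+W}]$ that $U_2$ receives.

A thin slot contributes at most $1$. For any other slot, $J(R_t)$ is disjoint from $\mathcal G_k$, because $k>k_c$. That slot contributes at most $\eta_t$. The sum is therefore at most $\nu/4$.

The tuple $\tilde x$ determines $s_{\le k}$ and includes $x_{\mathcal H_2}$. So items 3 and 5 give
$$\frac\nu2\le1+\frac2{p_2}(D_k-D_k^*+M).$$
For large $M$, this implies $D_k-D_k^*\ge p_2\nu/5$.

Thus, for each good $k$, one of the packets $k$ and $k+W$ has excess delay at least $p_2\nu/5$. Each packet is counted at most twice, all indices involved are at most $n$, and no excess delay is negative. Hence $\Delta\ge c\nu$. ∎

### Proof of Lemma 2

Let $g_0=O(\log M)$ be the least integer with $M\bar p^{\,g_0}\le1/2$. In $g_0$ slots, every crowd member receives something with probability at least $1/2$. Put
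$$\epsilon_0=\tfrac14\min\{\delta p_2\bar p_1^{\,g_0},\ \rho f_{g_0}\}.$$
Then $\epsilon_0\ge M^{-C}$ and $\epsilon_0\to0$.

Let $i_0$ be the largest integer with $\Pr(|R_1|<i_0)\le\epsilon_0/2$. For large $M$ we have $i_0\le pM$. Since $P_i$ increases on this range, $P_{i_0}\ge\epsilon_0/(2M+2)$.

**(a)** We first show that
$$(\mathsf q-\mathsf a)\{S:i_0\le|S|\le i\}\ge M^{-C}\qquad(i_0\le i\le M). \tag{11}$$
Let $m_1=(p+p\bar p/2)M$. For $i\le m_1$, the terms with $g\ge2$ contribute at most $e^{-cM}$ in absolute value. By (5), the term with $g=1$ is at least $\delta q_1P_{i_0}$. This gives (11).

For $m_1<i<M$, let $F_g=\mu_g\{|S|\le i\}$. This sequence decreases, with $F_1\ge1/2$ and $F_{g_0+1}\le F_1/2$. Summation by parts and (5) give
$$(\mathsf q-\mathsf a)\{|S|\le i\}=\sum_g\delta\bar p_1^{\,g}(1-\bar p_2^{\,g})(F_g-F_{g+1})\ge\delta p_2\bar p_1^{\,g_0}(F_1-F_{g_0+1})\ge\epsilon_0 .$$
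For $i=M$, the left side equals $\rho\,\mathsf f(\mathcal C)\ge\rho f_{g_0}/2\ge\epsilon_0$. In both cases, removing the small sets loses at most $\mathsf q\{|S|<i_0\}\le\epsilon_0/2$. This proves (11).

Let $(M+1)\gamma$ be the bound in (11). Give size $i\ge i_0$ the capacity $(\mathsf q\{|S|=i\}-\gamma)^+$. Go through the label sizes in increasing order, placing the $\mathsf a$-mass of each in unused capacity at that size or below. By (11) there is always room.

A label is assigned a size in these proportions, and then a uniformly random subset of that size. By symmetry, each class $B$ receives mass at most $(1-\gamma)\mathsf q(B)$. A size is used only if its $\mathsf q$-mass exceeds $\gamma$, so every class used has $\mathsf q(B)\ge\gamma2^{-M}$.

**(b)** For $|B|\le pM$ and $g\ge2$,
$$\mu_g(B)/\mu_1(B)\le e^{-MD(p\|1-\bar p^{\,g})}\le e^{-cM},$$
where $D(\cdot\|\cdot)$ is the binary divergence. By (5), $\rho f_1=(1-\delta)q_1$. Hence $\rho\,\mathsf f(B)\le(1-\delta+o(1))q_1\mu_1(B)$. On the other hand, $\lambda_B\ge(1-\epsilon_0/2)q_1\mu_1(B)$. Both assertions follow, since $\gamma\to0$. ∎

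### Proof of Theorem 3

Let $G(k)$ count the gaps in the first $k$ epochs. Let $\mathrm{Res}(i)$ count the reserve gaps among the first $i$ gaps.

Give each heard epoch a *record*, consisting of its erasure pattern and the randomness that would assign its returned token. Give each gap a blank record. The records are i.i.d. The types of successive gaps (reserve, or a class) are i.i.d. and independent of the records. The process $N$ is a function of the records.

**Step 1: arrivals and services.** The *scheduled arrivals* to queue $B$ in epoch $k$ are the class-$B$ gaps numbered in $(N(k-1)+\ell_B,N(k)+\ell_B]$, together with the epoch's possible return if it would be assigned to $B$.

A *service* is a request with audience $B$. For small $B$, we also require the next slot to have $|R_t|\ge i_0$. A service always removes a token from a nonempty queue.

Each of these two counts is i.i.d. over epochs. By Lemma 2, arrivals have mean at most $(1-\gamma)\lambda_B$, and services have mean $\lambda_B$. Each count $X$ is at most the length of the epoch plus one. Since $\lambda_B\ge e^{-CM}$, splitting at a large multiple of $M$ gives
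$$\mathbb E[X^2e^{X/M}]\le CM\lambda_B .$$
Apply Chernoff's bound to each count separately, with parameter $c\gamma/M$. For any two intervals of $y$ epochs,
$$\Pr(\text{services in one}\le\text{scheduled arrivals in the other})\le2e^{-c\gamma^2\lambda_By/M}. \tag{12}$$

**Step 2: the initial transient.** Call events indexed by $k$ *negligible* if their probabilities decay exponentially in $k$. Here the constants may depend on $M$.

As $\sigma_2<\beta_2$, the event $N(k)+\max_B\ell_B>G(k)$ is negligible. So all releases occur on schedule after a time with an exponential tail.

Suppose queue $B$ is empty at some moment of epoch $k_1$, and nonempty throughout epochs $k_1+1,\dots,k$. The services in $(k_1,k]$ then number at most the actual arrivals in $[k_1,k)$. If releases are on schedule from epoch $k_1$, (12) bounds the probability of this event.

Otherwise, for any fixed $\eta>0$, we have $k_1\le\eta k$ outside a negligible event. The services in $(\eta k,k]$ then number at most $\ell_B$ plus the scheduled arrivals in $[1,k]$. This is negligible for small $\eta$.

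It follows that, outside a negligible event, every queue empties during the last $\eta k$ of the first $k$ epochs. Consequently, for every $\eta>0$, it is negligible that the total queue length $Q(k)$ after epoch $k$ exceeds $\eta k$.

When releases are on schedule, the number of reserve gaps filled by the end of epoch $k+1$ is at most
$$N(k+1)-N(k)+\mathrm{Res}(N(k))+Q(k).$$
This grows at rate $\rho\,\mathsf f(\mathcal C)$, while reserve gaps are created at the larger rate $\mathsf f(\mathcal C)$. So a forced load in epoch $k+1$ is negligible.

Hence there is a random epoch $k^\circ$, with an exponential tail, such that:

- releases became permanently on schedule before $k^\circ$, and every queue has emptied between then and $k^\circ$;
- no forced load occurs after $k^\circ$;
- every gap that was ever force-loaded has number at most $N(k^\circ)$.

Sum (12) over the possible lengths of the busy period, and use $L_B\le e^{CM}$. For $y\ge L_B$ we obtain
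$$\Pr\big(k^\circ\le k,\ \text{queue }B\text{ nonempty throughout epochs }k+1,\dots,k+y\big)\le e^{-M^2y/L_B}. \tag{13}$$

**Step 3: the clearing time.** Let $T(k)$ be the least $y\ge0$ such that gaps $1,\dots,N(k)$ are filled by the end of epoch $k+y$. Take $k\ge2\max_BL_B$. In the next three estimates, all events are intersected with $\{k^\circ\le k/2\}$.

*Small classes.* Except with probability $e^{-cL_B}\le e^{-M^2}$, we have $N(k)-N(k-L_B)\le\ell_B$. All open class-$B$ gaps numbered at most $N(k)$ have then been released by epoch $k-L_B$. Apply (13) starting from $k-L_B$, and also starting from $k$. The probability that some non-reserve gap numbered at most $N(k)$ is still in a small queue after epoch $k+y$ is at most
$$\psi(y)=2\sum_{B\text{ small}}\exp\big(-M^2\max\{1,y/L_B\}\big).$$
Since $L_B\le e^{CM}$, we have $\sum_yy^3\psi(y)\le1$ for large $M$.

*Large classes.* Let $L\le M^C2^M$ be the largest $L_B$ of a large class. After any fixed epoch $k'\ge k$, consider $M^2x$ consecutive intervals of $xL$ epochs, where $x$ is a positive integer. By (13), every large queue empties in every interval, except with probability $M^2x\,2^Me^{-M^2x}$.

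In that case, each token in a large queue after epoch $k'$ is loaded in every interval until it is filled. Each load succeeds in the next slot with probability $p_2$, independently of the past. The first interval has fewer than $xL$ requests on average. A union bound over these requests shows that some token survives with probability at most $xL\,\bar p_2^{\,M^2x}$.

So all these tokens are filled within $M^2x^2L$ epochs, except with probability $e^{-cM^2x}$.

*Reserve gaps.* Let $N_0$ be the total number of repeats that fill no gap. Such a repeat occurs only when no gap is open. Thus $N_0\le\sup_k(N(k)-G(k-1))^+$, which has an exponential tail independent of $M$.

Let $X(k)$ count the non-reserve gaps whose number $i$ and class $B$ satisfy $N(k)<i\le N(k)+\ell_B$. Its law does not depend on $k$. It is a sum of independent indicators, and by Lemma 2(b) its mean is at most
$$\sum_{B\text{ small}}\ell_B\lambda_B/\sigma_2\le M^C2^M .$$
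After an epoch $k'\ge k^\circ$, at least $N(k')-N_0$ gaps are filled. At most $N(k')-\mathrm{Res}(N(k'))+X(k')$ of them are non-reserve. Reserve gaps are filled in order. So those numbered at most $N(k)$ are filled by epoch $k+y$ whenever
$$\mathrm{Res}(N(k+y))-\mathrm{Res}(N(k))\ge X(k+y)+N_0 .$$
The left side is a sum of $y$ i.i.d. terms with mean $\rho\,\mathsf f(\mathcal C)\ge M^{-C}$. As in Step 1, it is at least half its mean, except with probability $e^{-y/M^C}$.

Combine the three estimates, starting the second at $k'=k+x^2L$. They give
$$\Pr(T(k)>y,\ k^\circ\le k/2)\le\psi_1(y),\qquad \sum_yy^3\psi_1(y)\le(M^C2^M)^4,$$
where $\psi_1$ does not depend on $k$. Since $k+T(k)$ is nondecreasing,
$$\Pr(T(k)>2y)\le\Pr(T(k+y)>y)\le\psi_1(y)+\Pr\big(k^\circ>(k+y)/2\big).$$
Let $T'(k)$ be the number of slots in epochs $k,\dots,k+T(k)$. Any fixed run of $y$ epochs lasts more than $2y/p_1$ slots with probability at most $e^{-cy}$. Therefore every $\|T'(k)\|_4$ is finite, and
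$$\limsup_k\|T'(k)\|_4\le M^C2^M. \tag{14}$$

**Step 4: the excess delay.** Let $\kappa_i$ be the epoch of the $i$-th repeat. Let $\xi_i$ be the number of indices $k$ with $G(k)=i$, which is geometric.

If $G(k)=i\ge1$, then $D^*_{2,k}$ is no earlier than the $i$-th repeat. Hence $D_{2,k}-D^*_{2,k}\le T'(\kappa_i)$. If $G(k)=0$, the difference is zero. The number of repeats in epoch $k$ is independent of $\{\kappa_n\ge k\}$. Two applications of the Cauchy–Schwarz inequality now give
$$\sum_{k\le n}\mathbb E[D_{2,k}-D^*_{2,k}]\le\mathbb E\sum_{i\le n}\xi_iT'(\kappa_i)\le C\sqrt n\,\Big(\sum_k\Pr(\kappa_n\ge k)^{1/2}\,\|T'(k)\|_4^2\Big)^{1/2}.$$
Since $\sum_k\Pr(\kappa_n\ge k)^{1/2}\le Cn$, (14) yields $\Delta\le M^C2^M$.

**Step 5: the crowd.** By (14) and the Borel–Cantelli lemma, $T'(k)=o(k)$ almost surely. So $U_2$ decodes at rate $\tau_2>\tau_c$. Eventually $\theta_t=\lfloor\tau_c(i^2-i^{7/4})\rfloor$ throughout each block $i^2<t\le(i+1)^2$.

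Condition on the erasures and the $z$-terms. The finitely many forced loads involve only packets $s_{\le k_0}$, for some finite $k_0$. Modulo these packets, every audience member holds $z_t$ before it is sent.

Once $\theta_t\ge k_0$, a crowd member can therefore cancel $z_t$ from each of its own repeats, up to a combination of $s_{\le\theta_t}$ that does not depend on $\omega_t$. It obtains a fresh, uniformly random equation in $s_{\le\theta_t}$.

Let this member's *deficit* be $\theta_t$ minus the number of independent equations it has in $s_{\le\theta_t}$ alone. Concentration and Borel–Cantelli give the following, almost surely for large $i$.

- At the start of block $i$, the deficit rises by at most the number of newly included epochs that the member missed. This is $\beta_c\tau_c(2i-\frac74i^{3/4})+O(i^{2/3})$.
- The block contains $2i\beta_c\tau_c+O(i^{2/3})$ of its repeats, since $p_1\sigma_c=\beta_c\tau_c$.
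- Only $O(i^{2/3})$ of these repeats fail to reduce a positive deficit. Indeed, at deficit $d$ an equation fails with probability at most $2^{-d}$, so the number of failures in a block has bounded second moment.

Thus in each late block the deficit either reaches zero or falls by at least $ci^{3/4}$ from the end of the previous block. Eventually it is zero at the end of every block. Every crowd member therefore has throughput $\tau_c$. ∎
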